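\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage[margin=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\nd}{\operatorname{\overline{dim}}}
\newcommand{\F}{\mathbb{F}}

\newenvironment{proof}{\textbf{Proof}}{$\Box$\\}

\begin{document}
\title{The Linear Entropies of Digraphs Form a Closed Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The entropies of closure operators are known to be dense above $1$, and the coding functions which show this are linear. In this paper, we prove that linear coding behaves in the opposite way on the closure operators of digraphs, which are those arising in network coding. Fix a field and allow linear codes of any block length. Then every finite limit of linear entropies of digraphs is itself the linear entropy of a finite digraph. These values therefore form a countable closed set, and every interval contains a subinterval free of them. The proof is based on a structure theorem for limits of networks with a bounded number of source-destination pairs. Our results do not cover nonlinear codes.
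\end{abstract}

AMS 2020 Subject classification: 94A17, 05C20, 06A15.

\section{Introduction}

In network coding, the nodes of a network may send functions of the messages they receive \cite{ACLY00}. Linear functions are the most studied choice. They suffice for multicast \cite{LYC03}, though not in general \cite{DFZ05}. Riis \cite{Rii07} identified each source of a multiple unicast network with its destination, and measured the information carried by the resulting digraph $D$ by its entropy. Gadouleau \cite{Gad13} showed that the coding problem only depends on a closure operator $\cl_D$, whose rank is the minimum size of a feedback vertex set of $D$.

It is natural to ask which numbers are entropies. Digraphs of rank two have entropy two \cite{Gad13}; see also \cite{CLFF10}. This prompted a search for gaps between entropies in \cite{Gad14}. It is shown there that closure operators in general have no gaps above $1$: every rational number in $(1,r]$ is the entropy of a closure operator of rank $r$. The optimal coding functions in that construction are coordinate projections, hence linear. At the other extreme, undirected graphs only have finitely many entropies in any bounded interval \cite{Gad15}. Digraphs lie between these two classes, and \cite[Question 3.4]{Gad15} asks whether they share this finiteness property.

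We show that for linear codes, digraphs have gaps everywhere. Let $\LE_\F(D)$ denote the linear entropy of $D$ over a field $\F$, i.e. the supremum of the entropies of linear codes of all block lengths.

\begin{theorem} \label{th:main}
Let $\F$ be a field and let $D_1, D_2, \ldots$ be finite digraphs such that $\LE_\F(D_n)$ converges to a real number $h$. Then $h = \LE_\F(H)$ for some finite digraph $H$. If every $D_n$ has rank at most $r$, then $H$ can be chosen of rank at most $r$.
\end{theorem}

There are countably many finite digraphs, while an interval is uncountable. We thus obtain the following.

\begin{corollary}
For any fixed field, the set of linear entropies of digraphs is closed and nowhere dense.
\end{corollary}

In particular, no construction with linear codes over a fixed field can extend the density theorem of \cite{Gad14} to digraphs, on any interval.

Structural results for networks with few terminals are known for two pairs \cite{CLFF10}, for multicast \cite{LSB06}, and for scalar codes over a fixed finite field \cite{INPRY08}. Here the block length is unbounded and the supremum need not be attained. Nor can we work from a list of valid inequalities, since linear rank inequalities are undecidable \cite{Dio26}. Instead, we pass to an ultraproduct of the $D_n$, as in the theory of graph limits \cite{ES12}, and we give each vertex a price by convex duality. The main step is to show that wherever vertices of positive total price accumulate, almost all of them lie in minimum cuts, and an optimal code loses no information between those cuts. These regions can then be replaced by finitely many vertices.

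Section \ref{sec:preliminaries} defines the linear entropy and the prices. Section \ref{sec:limit} constructs the limit digraph, and Section \ref{sec:structure} determines its structure. The finite digraph $H$ is built in Section \ref{sec:finite}. Finally, Section \ref{sec:remarks} states what is left open.

\section{Preliminaries} \label{sec:preliminaries}

\subsection{Linear entropy}

Digraphs may have loops. We denote the vertex set by $V$ and the set of in-neighbours of $X \subseteq V$ by $X^-$, and we identify a vertex with its singleton. Paths are directed and may consist of one vertex.

\begin{definition}
A {\em code} for $D$ consists of a finite-dimensional $\F$-space $E_v$ for each vertex and a linear map $f_{uv} : E_u \to E_v$ for each arc. Let $\Fix$ be the space of all $(x_v)_{v \in V}$ such that $x_v = \sum_{u \in v^-} f_{uv} x_u$ for all $v$. The {\em linear entropy} of $D$ is
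$$
	\LE(D) = \LE_\F(D) := \sup \frac{\dim \Fix}{\max_v \dim E_v}.
$$
\end{definition}

Equivalently, $\LE(D)$ is the supremum of $\dim(\sum_v I_v)/d$ over all families of subspaces $I_v$ of dimension at most $d$ with $I_v \subseteq \sum_{u \in v^-} I_u$. For finite $\F$, such families describe the coding functions for $\cl_D$ over the alphabet $\F^d$ whose partitions consist of cosets of subspaces. A code over the algebraic closure of $\F$ is defined over a finite extension, and hence yields a code over $\F$ with the same ratio. We therefore assume that $\F$ is algebraically closed.

Fix a feedback vertex set $R$ of size $r$. From now on, {\em paths do not use the arcs into $R$}. Let $E := \bigoplus_{v \in R} E_v$ be the space of inputs. Define $x_v : E \to E_v$ to be the projection if $v \in R$, and otherwise by
\begin{equation} \label{eq:flow}
	x_v = \sum_{u \in v^-} f_{uv} x_u.
\end{equation}
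The same sums, taken at the vertices of $R$, define the {\em transfer map} $T : E \to E$. We identify $\Fix$ with the space of fixed points of $T$. Replacing each $E_v$ by $x_v(E)$ does not alter $T$.

Adding a vector $\theta$ to the sum computed at $v$ changes the output of $T$ by a vector $e_v(\theta)$, where $e_v : E_v \to E$ is linear. For $X \subseteq V$ we use two spaces.
\begin{enumerate}
	\item $I(X) \subseteq E^*$ is spanned by the coordinates of the maps $x_v$, $v \in X$. This is the information held by $X$.
	\item $U(X) \subseteq E$ is the sum of the $e_w(E_w)$ over all out-neighbours $w$ of $X$. This is the space of corrections that $X$ can make to the output.
\end{enumerate}

{\em Reducing} a set $B \subseteq V \setminus R$ means deleting it and adding an arc $uv$ whenever $D$ has a walk from $u$ to $v$ with all inner vertices in $B$ \cite{GRF14}. A code for $D$ gives a code for the reduced digraph with the same maps $x_v$ and $T$. Conversely, a code for the reduced digraph lifts to $D$ if the vertices of $B$ forward all that they receive.

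\subsection{Prices}

A {\em chain} is a set of vertices contained in a path.

\begin{lemma} \label{lem:prices}
Let $\LE(D) > 0$. After a reduction which preserves $\LE(D)$, there are prices $\ell(v) \ge 0$, positive outside $R$ and with sum $\LE(D)$, such that every code satisfies
\begin{equation} \label{eq:price}
	\dim \Fix \le \sum_v \ell(v) \rk x_v.
\end{equation}
Moreover, $V \setminus R$ can be partitioned into fewer than $8r^2$ chains.
\end{lemma}

\begin{proof}
By taking direct sums, we see that the set of vectors $(\dim E_v / \dim \Fix)_{v \in V}$ has convex closure. This closure avoids the open convex set where all coordinates are below $1/\LE(D)$. A separating hyperplane gives $\ell \ge 0$ with sum $\LE(D)$ and $\dim \Fix \le \sum_v \ell(v) \dim E_v$, whence \eqref{eq:price}. Reduce the vertices of price zero outside $R$. By lifting codes, \eqref{eq:price} still holds, so the linear entropy is unchanged.

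Suppose that no path contains two of the vertices $v_1, \ldots, v_{8r^2} \notin R$, and take a code whose spaces all have dimension $d$. Replacing each $x_{v_i}$ by $(1 + K_i) x_{v_i}$ adds $\sum_i e_{v_i} K_i x_{v_i}$ to $T$. Since $T$ lies in a space of dimension $r^2d^2$, there are an index $i$ and a space $\mathcal{K}$ of matrices $K_i$, of codimension at most $d^2/8$, whose contributions can be cancelled by $K_1, \ldots, K_{i-1}$.

Choose a matrix of minimum rank $\rho$ in $1 + \mathcal{K}$, and bases in which it is $\mathrm{diag}(1_\rho, 0)$. By minimality, the members of $\mathcal{K}$ supported on the first block have no nonzero eigenvalue. A linear space of nilpotent $\rho \times \rho$ matrices has dimension at most $\rho(\rho-1)/2$ \cite{Ger58}, hence $\rho \le d/2$. Thus \eqref{eq:price} gives $\dim \Fix / d \le \LE(D) - \min_i \ell(v_i)/2$ for every such code, a contradiction. Dilworth's theorem now gives the chains.
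\end{proof}

Transposing all the maps preserves $\dim \Fix$, hence the same prices are valid when all arcs are reversed.

\subsection{A completion lemma}

The next lemma is a version, with rank constraints, of the rank formula of Anderson and Clements \cite{AC81}. It is closely related to the min-cut theorem for linear deterministic networks \cite{ADT11}.

\begin{lemma} \label{lem:completion}
Let $\mathcal{A}$ be a finite-dimensional space. For each $v$ in a finite set, let $\xi_v : \mathcal{A} \to E''_v$ and $\eta_v : \mathcal{A} \to Q_v$ be linear maps to finite-dimensional spaces, and let $\rho_v \ge 0$ be an integer. For a partition $(\Omega, \Xi, \Omega')$ of the index set, with parts possibly empty, let $\mathcal{N}$ be the subspace where $\xi_v = 0$ for $v \in \Xi \cup \Omega'$ and $\eta_v = 0$ for $v \in \Omega'$. Then for generic maps $K_v : Q_v \to E''_v$ of rank at most $\rho_v$, the subspace where $\xi_v = K_v \eta_v$ for all $v$ has dimension at most
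$$
	\max_{(\Omega, \Xi, \Omega')} \Big\{ \dim \mathcal{N} - \sum_{v \in \Omega} \dim E''_v - \sum_{v \in \Xi} \rho_v \Big\}.
$$
\end{lemma}

\begin{proof}
The maps of bounded rank form an irreducible variety, so a generic choice minimises the dimension. For a single index, let $K$ take values in a complement of the image of $\xi$, with the largest possible rank on $\eta(\ker \xi)$. The solutions then form a space of dimension
$$
	\dim \ker \xi - \min\{\dim E'' - \rk \xi,\ \rho,\ \dim \eta(\ker \xi)\},
$$
which is the stated maximum. In general, choose all the maps but one generically and apply this case to their solution space. Then apply the induction hypothesis to $\mathcal{A}$, $\ker \xi$ and $\ker \xi \cap \ker \eta$.
\end{proof}

\section{The limit digraph} \label{sec:limit}

\subsection{Construction}

Let $\LE(D_n) \to h$, where we may assume $h > 0$. A digraph with $k$ disjoint cycles has linear entropy at least $k$, and the rank of a digraph is bounded by a function of its maximum number of disjoint cycles \cite{RRST96}. Passing to a subsequence, all the $D_n$ have feedback vertex sets of the same size $r$. Apply Lemma \ref{lem:prices} to each $D_n$, and choose codes with all spaces of dimension $d_n \to \infty$ and $\dim \Fix / d_n \to h$.

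We take the ultraproduct along a nonprincipal ultrafilter, and denote the resulting objects by $D$, $R$, $\ell$, $d$, $f_{uv}$, $x_v$, $T$. Sets of vertices, subspaces and maps are henceforth {\em internal}, i.e. ultraproducts of such objects. Results about finite digraphs and finite-dimensional spaces apply to them by transfer. The word ``finite'' keeps its standard meaning, and $\st$ denotes the standard part. We use the following facts \cite{Gol98}.
\begin{enumerate}
	\item Any sequence of internal objects extends to an internal sequence.
	\item An internal property which holds for all large finite $n$ holds for all sufficiently small infinite $n$. Likewise, an internal sequence which is infinitesimal for all large finite $n$ remains so for all sufficiently small infinite $n$. We refer to both statements as {\em overspill}.
	\item Countably many infinite positive integers have an infinite lower bound.
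\end{enumerate}

Let $\mu(X) := \st \sum_{v \in X} \ell(v)$, and call $X$ {\em null} if $X \subseteq V \setminus R$ and $\mu(X) = 0$. For a null set $B$, let $X^B$ be the set of vertices with a path to $X$ whose vertices, except the first, all lie in $B$. Thus $X \subseteq X^B$, and $X^B$ consists of the vertices whose information can be brought to $X$ for free. For subspaces, let $\nd I := \st(\dim I / d)$, and write $I \sqsubseteq I'$ if $\nd(I + I') = \nd I'$.

For any internal code whose spaces on $R$ have dimension at most $d'$, we have
\begin{equation} \label{eq:opt}
	\st \frac{\dim \Fix}{d'} \le \st \sum_v \ell(v) \frac{\rk x_v}{d'}.
\end{equation}
For our code, the left hand side equals $h = \mu(V)$. Since $\rk x_v \le rd'$, inequality \eqref{eq:opt} survives the reduction of a null set.

\subsection{Germs}

Fix a topological order of $V \setminus R$. The {\em time} of $v$ is $\tau(v) := \ell(v)/2 + \sum_{u \text{ before } v} \ell(u)$. A set of vertices whose times are all infinitely close is either null or a single vertex.

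A set $W \subseteq V \setminus R$ is {\em convex} if it contains every path with both ends in $W$. Its {\em slabs} are the convex sets $W[a,b) := \{v \in W : a \le \tau(v) < b\}$. An {\em ordered partition} is a partition into finitely many parts, with no arc from a later part to an earlier one.

\begin{definition}
Let $W$ be convex, with a given partition into finitely many chains, and let $t$ be real. The {\em left germ} of $W$ at $t$ is {\em full} if for every real $a < t$ there is a real $b < t$ such that $W[a,b)$ is not null and contains a path from each chain to each chain. Full right germs are defined symmetrically.

A slab of $W$ is {\em plain} if it has an ordered partition into convex sets, each of which is null, is a single vertex, or misses one of the chains.
\end{definition}

\begin{lemma} \label{lem:plain}
If the left germ at $t$ is not full, then $W[a,t)$ is plain for some real $a < t$. The analogue holds on the right. A slab without full germs is plain.
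\end{lemma}

\begin{proof}
By overspill, there are a real $a < t$ and some $b < t$ infinitely close to $t$ such that $W[a,b)$ is null, or has no path from a chain $P$ to a chain $P'$. In the latter case, the vertices reachable from $P$ inside $W[a,b)$ miss $P'$, and the others miss $P$. The set $W[b,t)$ is null or a single vertex. The last claim follows by compactness of the range of times.
\end{proof}

We describe a full left germ by cutting it into blocks.

\begin{definition}
A {\em scale} consists of a finite integer $c$, an infinite integer $\nu$, an internal sequence $a_0 < a_1 < \cdots < a_{\nu+4} < t$, and subsets $C_n$ of the blocks $W_n := W[a_n, a_{n+1})$ for $n \ge 1$. The terms $a_n$ of finite index are real and tend to $t$. With $\Gamma_n := W[a_n, a_\nu)$, we require the following.
\begin{enumerate}
	\item Every block contains a path from each chain to each chain.
	\item $\dim U(W[a_j, a_{n+1})) - \dim U(W_n) \le 3d/j$ for $1 \le j \le n \le \nu + 3$.
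	\item For finite $1 \le n < k$, any set meeting all paths from $C_n$ to $\Gamma_k$ has at least $c$ vertices.
\end{enumerate}
The scale is {\em narrow} if in addition each $C_n$ has $c$ vertices and meets all paths from $W[a_0,a_n)$ to $\Gamma_{n+1}$, and there are $c$ disjoint paths from $C_1$ to $C_{\nu-1}$.
\end{definition}

By the first property, every vertex of $W$ before a block reaches every vertex of $W$ after that block.

\begin{lemma} \label{lem:scale}
A full left germ has a narrow scale, or a scale with $c = r+1$.
\end{lemma}

\begin{proof}
We choose the terms of finite index one at a time and conclude by overspill. The first property holds whenever $a_{n+1}$ is close enough to $t$. For the second, the function $u(a) := \sup_{b < t} \nd U(W[a,b))$, where $a$ and $b$ are real, decreases to a limit $u$ as $a \to t$. We ask that $u(a_n) < u + 1/n$ and $\nd U(W_n) > u - 1/n$.

Say that $Z$ {\em isolates} a set $X$ if for some real $b < t$, it meets all paths from $X$ to $W[b,b')$ for every real $b' < t$. Suppose that there are a real $a_0 < t$ and a finite $c$ such that $W[a_0,a)$ can be isolated by $c$ vertices for every real $a < t$. Choose them with $c$ minimum. For $a_1$ close to $t$, fewer than $c$ vertices cannot isolate $W[a_0,a_1)$. Moreover, given $a_n$, if $a$ is close enough to $t$ then an isolating set of size $c$ has no vertex before $a_n$; otherwise we could replace $(a_0,c)$ by $(a_n, c-1)$. None of its vertices is redundant, so their times have standard part below $t$. Take such a set as $C_n$, and take $a_{n+1}$ beyond it and beyond the corresponding $b$. A set meeting all paths from $C_n$ to $\Gamma_k$, or from $C_1$ to $C_k$, isolates $W[a_0,a_1)$. This gives the third property and, by Menger's theorem, the disjoint paths.

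If there are no such $a_0$ and $c$, choose $a_{n+1}$ so that $r$ vertices cannot isolate $W_n$, and let $C_n := W_n$.
\end{proof}

\section{Structure of the limit} \label{sec:structure}

\subsection{Saving capacity}

Given a scale, let $Y_n := \Gamma_n^- \setminus \Gamma_0$ be the set of side inputs of $\Gamma_n$. If the scale is narrow, then
\begin{equation} \label{eq:cut}
	I(\Gamma_{n+1}^-) \subseteq I(C_n) + I(Y_n).
\end{equation}
Indeed, a vertex of $\Gamma_0$ with a path to $\Gamma_{n+1}$ avoiding $C_n$ lies in $\Gamma_n$, and each of its in-neighbours is of the same kind or belongs to $C_n \cup Y_n$. For a narrow scale, we call a vertex {\em critical} if it lies in a set of $c$ vertices meeting all paths from $C_1$ to $C_{\nu-1}$.

\begin{proposition} \label{prop:save}
Any scale of a full left germ satisfies the following.
\begin{enumerate}
	\item $c \le r$.
	\item If it is narrow, then the non-critical vertices of $W_n$ form a null set for all large finite $n$.
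	\item Suppose that it is narrow, and that for some finite $i \ge 1$ and some null set $B$ we have $I(Y_i) \sqsubseteq I(Y_n^B)$ for all finite $n$. Then $\nd I(C_n \cup Y_i) = c + \nd I(Y_i)$ for all finite $n \ge i$.
\end{enumerate}
\end{proposition}

\begin{proof}
We consider the first statement which fails, and we construct a cheaper code with the same transfer map. In Case 2, let $X$ be the set of non-critical vertices of $W$; otherwise let $X := W$. Then $\mu(X \cap W_n) > 0$ for infinitely many finite $n$. In Cases 1 and 2, let $B := \emptyset$. In Case 3, say that the equality fails by $\gamma > 0$ at $n = n_0$.

Let $m := (r+2)^{4r+1}$ and choose a real $\epsilon > 0$ such that
$$
	8 m \epsilon < 1, \qquad (r+1)(1 - 3\epsilon) > r + \epsilon, \qquad \text{and in Case 3,} \quad c(1-3\epsilon) > c - \gamma.
$$
The sequences $\nd I(\Gamma_n^-)$ and $\nd I(Y_n)$ are non-increasing. Choose a finite $j > 3/\epsilon$, larger than $n_0$ in Case 3, at which both exceed their limits by less than $\epsilon$.

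{\em Step 1: where to save.} Choose finite indices $j \le n_1 < \cdots < n_m$, at least three apart, with $\mu(X \cap W_{n_s}) > 0$. Consider any sequence of vertices $v_s \in X \cap W_{n_s}$. Cut it into $r+2$ consecutive parts of equal length. If the information of some part has codimension more than $d/4$ in that of the whole sequence, repeat with that part. Since $\dim E = rd$, this happens fewer than $4r$ times. Let $S_1, \ldots, S_{r+1}$ be the first $r+1$ parts at the final stage, and let $v$ be the vertex which follows them. Then
\begin{equation} \label{eq:near}
	\dim I(S_l \cup v) - \dim I(S_l) \le d/4 \qquad (1 \le l \le r+1).
\end{equation}
There are finitely many possible positions for these parts. By averaging over the sequences, weighted by the products of their prices, we can thus fix $S_1, \ldots, S_{r+1}$ so that \eqref{eq:near} holds for all $v$ in a set $M \subseteq X$ which comes after them and has $\mu(M) > 0$. Choose a finite $k > n_m + 3$ with
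\begin{equation} \label{eq:cheap}
	r \mu(W[a_k, a_{\nu+4})) < \epsilon \mu(M).
\end{equation}
We shall modify the code on $\Delta := W[a_j, a_k)$.

{\em Step 2: a family of codes.} Let $A_0 \subseteq E$ be the annihilator of $I(\Gamma_k^-)$. For $v \in \Delta$ we have $\dim x_v(A_0) \le \epsilon d$, by the choice of $j$. By the second property of a scale, $e_v^{-1}(U(W_{\nu+3}))$ has codimension at most $\epsilon d$. We can therefore write $E_v = E'_v \oplus E''_v$ with
$$
	x_v(A_0) \subseteq E'_v, \qquad e_v(E''_v) \subseteq U(W_{\nu+3}), \qquad \dim E'_v \le 2 \epsilon d.
$$
We denote the two components of a vector by one and two primes. Give each $v \in \Delta$ the new value
$$
	\hat{x}_v = \Big( \sum_{u \in v^-} f_{uv} \hat{x}_u \Big)' + \xi_v, \qquad \xi_v \in E''_v,
$$
and keep the rule \eqref{eq:flow} elsewhere. Let $\eta_v$ be the class of the tuple $(\hat{x}_u)_{u \in v^-}$ modulo the tuples $(x_u(a))_{u \in v^-}$ with $a \in A_0$. Any linear choice $\xi_v = K_v \eta_v$ defines a code. On inputs from $A_0$, this code has the same values as the old one. It also departs from \eqref{eq:flow} only by vectors of the $E''_v$. Its transfer map $\hat{T}$ thus satisfies
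\begin{equation} \label{eq:defect}
	(\hat{T} - T)(A_0) = 0, \qquad (\hat{T} - T)(E) \subseteq U(W_{\nu+3}).
\end{equation}

Let $y$ be the tuple of new values on $\Gamma_k^- \setminus \Gamma_k$. Let $A$ be the annihilator of $I(Y_k^B)$, and let $A_1$ be a complement of $A \cap A_0$ in $A$. Then $\nd A_1 \le r$. By \eqref{eq:cut}, we also have $\nd A_1 \le c + \epsilon$ in Case 2 and $\nd A_1 \le c - \gamma$ in Case 3. Let $\rho_v := \lfloor (1-3\epsilon) d \rfloor$ for $v \in M$, and $\rho_v := \dim E''_v$ otherwise.

{\em Step 3: the $K_v$ can be chosen of rank at most $\rho_v$ so that $y$ is injective on $A_1$.} We apply Lemma \ref{lem:completion} to the space of all $(a, (\xi_v)_{v \in \Delta})$ with $a \in A_1$ and $y = 0$. For every partition $(\Omega, \Xi, \Omega')$ of $\Delta$, we must prove that
\begin{equation} \label{eq:goal}
	\dim \mathcal{N} \le \sum_{v \in \Omega} \dim E''_v + \sum_{v \in \Xi} \rho_v.
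\end{equation}
Let $Z$ consist of $\Xi$ and of the vertices of $\Omega$ with an arc into $\Omega' \cup \Gamma_k$. On $\mathcal{N}$ we have $\xi_v = 0$ for all $v \in Z$. Hence \eqref{eq:goal} holds if $|Z|(1 - 3\epsilon) > \nd A_1$. In particular, we may assume $|Z| \le r$.

Let $\mathcal{N}_0$ be the subspace of $\mathcal{N}$ where $\xi_v = x''_v(a)$ for all $v \in \Omega$. Its elements are determined by $a$, and it suffices to prove that $\dim \mathcal{N}_0 \le \sum_{v \in \Xi} \rho_v$. Suppose an element of $\mathcal{N}_0$ satisfies $x''_v(a) = 0$ for all $v \in \Xi$ up to some time. Then the new and old values agree up to that time, by induction: at a vertex of $\Omega'$, the equation $\eta_v = 0$ forces $x''_v(a) = 0$. If this holds for all $v \in \Xi$, then $y = 0$ gives $a \in A_0$, and hence $a = 0$. This proves \eqref{eq:goal} when $\Xi$ misses $M$. We now assume that $\Xi$ meets $M$.

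Since $|Z| \le r$, there is an $l$ such that $Z$ misses the block of each vertex of $S_l$ and the next two blocks. Suppose first that $S_l \subseteq \Omega'$. Impose on $\mathcal{N}_0$ the equations $x''_v(a) = 0$ for $v \in \Xi \setminus M$. As $M$ comes after $S_l$, they imply $x_v(a) \in E'_v$ for all $v \in S_l$. At most $2 \epsilon m d < d/4$ further equations make these values zero. By \eqref{eq:near}, at most $d/4$ further equations for each $v \in \Xi \cap M$ make $x_v(a)$ zero. We have forced $a = 0$ with at most $\sum_{v \in \Xi} \rho_v$ equations, as required.

Suppose instead that $S_l$ meets $\Omega$. A path in $\Delta$ which starts in $\Omega$ and avoids $Z$ stays in $\Omega$. Thus $C_n \subseteq \Omega$, where $W_n$ is two blocks after a vertex of $S_l \cap \Omega$, and $Z$ meets all paths from $C_n$ to $\Gamma_k$. Hence $|Z| \ge c$. This is impossible in Case 1. In Case 3, it gives $|Z|(1-3\epsilon) > \nd A_1$. In Case 2, $Z$ meets all paths from $C_1$ to $C_{\nu-1}$ and contains a non-critical vertex, so $|Z| \ge c+1$ and the same inequality follows. This proves \eqref{eq:goal}.

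{\em Step 4: correction.} Fix such maps $K_v$. By convexity, the values on $Y_k^B$ are unchanged. If they vanish and $y = 0$, then the input lies in $A_0$ by Step 3. By \eqref{eq:defect}, $\hat{T} - T$ is therefore a linear function of $y$ and of the values on $Y_k^B$.

Let the vertices of $B \cup W[a_k, a_{\nu+4})$ forward all that they receive, in additional coordinates. Every vertex of $\Gamma_k$ reaches every vertex of $W_{\nu+3}$, so each vertex of $W_{\nu+3}$ can compute $\hat{T} - T$. By \eqref{eq:defect}, these vertices can cancel it by adding suitable terms at their out-neighbours. The resulting code has transfer map $T$. The rank of its value at a vertex is at most $(1-\epsilon) d$ on $M$, at most $rd$ on $B \cup W[a_k, a_{\nu+4})$, and at most $d$ elsewhere (we may assume that $B \subseteq Y_k^B$, so that $B$ misses $M$). By \eqref{eq:cheap}, this contradicts \eqref{eq:opt}.
\end{proof}

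\subsection{Ladders}

\begin{definition}
Let $W$ be convex and partitioned into finitely many paths, called {\em lanes}. A {\em front} is a union $\Phi$ of initial segments of the lanes, possibly empty, such that every arc from $\Phi$ to $W \setminus \Phi$ starts at the last vertex of one of these segments. These last vertices are the {\em ends} of $\Phi$. We say $W$ is a {\em ladder} if each of its vertices is an end of some front. A {\em cut} is the set $C$ of ends of a front $\Phi(C)$ which meets every lane.
\end{definition}

A convex subset of a ladder is a ladder.

\begin{proposition} \label{prop:ladders}
After reducing a null set, $V \setminus R$ has an ordered partition into ladders.
\end{proposition}

\begin{proof}
We prove this for every convex set $W$, by induction on its number of chains. The property passes to slabs. By compactness and by reversing the arcs, it suffices to prove it for $W[a,t)$, for every real $t$ and some real $a < t$. If the left germ at $t$ is not full, use Lemma \ref{lem:plain} and the induction hypothesis.

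Otherwise, Lemma \ref{lem:scale} and Proposition \ref{prop:save} give a narrow scale. By overspill, there are a finite $j \ge 2$ and an infinite $k < \nu - 1$ such that the non-critical vertices of $W[a_j,a_k)$ form a null set. Reduce them, together with the null set $W[a_k,t)$. The remaining vertices lie on the $c$ disjoint paths from $C_1$ to $C_{\nu-1}$, which give the lanes. Each of these vertices belongs to a set $Z$ which separates $C_1$ from $C_{\nu-1}$ and has exactly one vertex on each path. The segments up to $Z$ form a front, for otherwise some path from $C_1$ to $C_{\nu-1}$ would avoid $Z$.
\end{proof}

We perform this reduction once and for all, keeping the same times. Inequality \eqref{eq:opt}, and hence Proposition \ref{prop:save}, remain valid. For a ladder, full germs and plain slabs refer to the partition into lanes.

\begin{lemma} \label{lem:cuts}
Let $W$ be a ladder with $c$ lanes.
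\begin{enumerate}
	\item A full left germ has a narrow scale whose sets $C_n$ are cuts. A full right germ has a sequence of blocks, numbered backwards in time, each containing a cut $C_n$ and a path from each lane to each lane.
	\item A slab which contains no cut is plain.
	\item If $S$ is a plain slab and $\Phi$, $\Phi'$ are fronts, then $S \cap (\Phi' \setminus \Phi)$ has an ordered partition into null sets, single vertices and ladders with fewer than $c$ lanes.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Near the germ, take $6c+7$ consecutive slabs with real endpoints, each containing a path from each lane to each lane. Let $\Phi$ be a front with an end $v$ in the middle slab. Some three consecutive slabs before $v$ contain no end. The first of them meets the lane of $v$, hence the third lies in $\Phi$. Similarly, some three consecutive slabs after $v$ contain no end, and the first of them misses $\Phi$. Thus the ends of $\Phi$ form a cut inside these slabs. We can now choose the blocks as in Lemma \ref{lem:scale}, with the lanes as disjoint paths.

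2. Such a slab has no full germ, by the first statement.

3. Split the topological order at the ends of $\Phi$ and $\Phi'$, making each end a part. Inside each remaining slab, no arc leaves $\Phi$ or $\Phi'$, so its intersection with $\Phi' \setminus \Phi$ is convex. Now intersect with the parts of $S$.
\end{proof}

\section{From the limit to a finite digraph} \label{sec:finite}

\subsection{Stable sets}

We shall need to feed parts of the digraph with modified values. A {\em valuation} is an internal family of linear maps $x_v : E \to E_v$, indexed by a set of vertices, and $I(X)$ is defined accordingly. The family given by our code is the {\em true} valuation.

\begin{definition}
A set $O$ is {\em stable} for a valuation if, for every sequence $X_1 \supseteq X_2 \supseteq \cdots$ of subsets of $O$, there are a finite $i$ and a null set $B$ such that $I(X_i) \sqsubseteq I(X_n^B \cap O)$ for all finite $n$.

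A {\em context} for $W \subseteq V \setminus R$ consists of a set $O \supseteq W^- \setminus W$ disjoint from $W$, and of a valuation on $O \cup W$ which satisfies \eqref{eq:flow} on $W$ and for which $O$ is stable.
\end{definition}

Finite sets, sets with zero values, and finite unions of stable sets are stable. The next lemma says that the information near a full germ can be gathered inside a null set.

\begin{lemma} \label{lem:shortcut}
Let $W$ be a ladder such that $W^- \setminus W$ lies in a set which is stable for the true valuation. Consider a context for $W$, a full germ at $t$, and a countable family $\mathcal{X}$ of sets. Then there exist:
\begin{itemize}
	\item a slab $J$ on the side of the germ, with one endpoint real and different from $t$, and the other infinitely close to $t$;
	\item a null slab $N \subseteq J$ whose times are infinitely close to $t$, and a final segment $N^+$ of $N$;
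	\item cuts $K \subseteq N \setminus N^+$ and $K' \subseteq N^+$, and an initial segment $J_0$ of $J$ with $K \subseteq J_0$ and $J \setminus J_0 \subseteq N$;
	\item a set $Y^* \subseteq O$ and a null set $B \supseteq N$,
\end{itemize}
with the following properties.
\begin{enumerate}
	\item $K \cup Y^* \subseteq (v^-)^B$ for all $v \in N^+$.
	\item Each $X \in \mathcal{X}$ either meets $N^+$, or misses $J$ within some positive real distance of $t$.
	\item $I(J_0^- \cap O) \sqsubseteq I(Y^*)$.
	\item Some cut $C \subseteq J_0$ satisfies $I(C) \sqsubseteq I(K \cup Y^*)$. For a right germ $C = K$, and for a left germ no vertex of $C$ is infinitely close to $t$ in time.
\end{enumerate}
For a right germ, $J_0 = J$.
\end{lemma}

\begin{proof}
We use the blocks and cuts of Lemma \ref{lem:cuts}.

{\em Left germ.} We have $Y_2 \subseteq W^- \setminus W$, since $C_1$ is a cut. Hence the hypothesis of Proposition \ref{prop:save}(3) holds for some index $i_0 \ge 2$. Let $i_0 \le n < k < \nu$. In any valuation satisfying \eqref{eq:flow} on $W$, we have
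$$
	x_{C_k} = \Theta_{nk} x_{C_n} + \text{a linear function of the values on } W[a_n,a_{k+1})^- \setminus W.
$$
The $cd \times cd$ matrix $\Theta_{nk}$ only depends on the maps $f_{uv}$. Proposition \ref{prop:save}(3), applied to $C_k$, shows that $\nd \ker \Theta_{nk} = 0$ for finite $k$. By overspill, for all sufficiently small infinite $k$ we have $\dim \ker \Theta_{nk} \le d/k$ for all $i_0 \le n < k$.

For each $X \in \mathcal{X}$, consider the last block before $a_\nu$ that it meets, if any. Choose an infinite $k < \nu - 2$ as above, such that $k+2$ is at most the index of this block whenever that index is infinite. Let $Y(n) := W[a_n,a_{k+1})^- \cap O$. Since $O$ is stable, there are a finite $i \ge i_0$ and a null set $B$ with $I(Y(i)) \sqsubseteq I(Y(n)^B \cap O)$ for all finite $n$. By overspill, this also holds for some infinite $n = k_0 \le k$. Let
\begin{gather*}
	J := \Gamma_i, \quad J_0 := W[a_i,a_{k+1}), \quad N := \Gamma_{k_0}, \quad N^+ := \Gamma_{k+2},\\
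	K := C_k, \quad K' := C_{k+2}, \quad C := C_i, \quad Y^* := Y(k_0)^B \cap O,
\end{gather*}
and then add $N$ to $B$. Property 1 holds because every vertex of $W$ before $W_{k+1}$ reaches every vertex after it. The other properties hold by construction.

{\em Right germ.} Let $W_{p,q}$ be the union of the blocks with indices from $p$ to $q$. Choose an infinite $k'$ so small that any $X \in \mathcal{X}$ which meets only finitely many blocks of finite index meets no block of infinite index at most $k'$. Let $Y(n) := W_{n,k'}^- \cap O$. As before, we get a finite $i$, an infinite $k \le k'$ and a null set $B$ such that $I(Y(i)) \sqsubseteq I(Y^*)$, where $Y^* := Y(k)^B \cap O$. The other members of $\mathcal{X}$ meet blocks of arbitrarily small infinite index, so they all meet $N^+ := W_{k_0,k-2}$ for some infinite $k_0 \le k-2$. Let $J = J_0 := W_{i,k'}$, $N := W_{k_0,k'}$, $K := C_{k'}$ and $K' := C_{k-2}$, and add $N$ to $B$.
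\end{proof}

\begin{proposition} \label{prop:stable}
The set $V$ is stable for the true valuation. Moreover, $O \cup W$ is stable in any context for a ladder $W$.
\end{proposition}

\begin{proof}
The second statement holds if $W$ is a single vertex. It also holds if $W$ is null, since then $I(X) \subseteq I(X^W \cap O)$ for $X \subseteq W$. It passes from the parts of an ordered partition to their union.

We first prove it for the true valuation, by induction on the number of lanes. Let $X_1 \supseteq X_2 \supseteq \cdots$ be subsets of $W$. By compactness, it suffices to cover a neighbourhood of each real time by finitely many slabs $S$, for each of which there are a finite $i$ and a null set $B$ such that
\begin{equation} \label{eq:local}
	I(X_i \cap S) \sqsubseteq I(X_n^B \cap (O \cup W)) \quad \text{for all finite } n.
\end{equation}

Let $S$ be plain. Among the cuts lying entirely before $S$, let $C$ have the latest first vertex, and extend $S$ back to that vertex. If there is no such cut, extend $S$ to the start of $W$ and let $C = \Phi(C) = \emptyset$. The resulting slab $S'$ is plain by Lemma \ref{lem:cuts}(2). The set $S' \setminus \Phi(C)$ contains $S$, and its outside in-neighbours lie in the stable set $O \cup C$. By Lemma \ref{lem:cuts}(3) and the induction hypothesis, its union with $O \cup C$ is stable. This gives \eqref{eq:local}.

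It remains to consider a full germ at $t$. Apply Lemma \ref{lem:shortcut} to the family of all $X_n$, and let $S$ be the part of $J_0$ after the cut $C$ of Property 4. The slab between $S$ and $t$ is plain. If some $X_i$ misses $N^+$, then it misses $S$ near $t$. Otherwise, for all finite $n$,
$$
	I(S) \subseteq I(C) + I(J_0^- \cap O) \sqsubseteq I(K \cup Y^*) \subseteq I(X_n^B \cap (O \cup W)).
$$
This completes the induction.

Starting from the finite set $R$, Proposition \ref{prop:ladders} now shows that $V$ is stable for the true valuation. Lemma \ref{lem:shortcut} therefore applies to every ladder, and the same induction works in every context.
\end{proof}

\subsection{Labellings}

We now replace our code by one which uses finitely many messages.

\begin{definition}
{\em Terms} and their spaces are defined recursively. Each $v \in R$ is a term, with space $I(v)$. Let $\mathcal{T}$ be a finite set of terms whose spaces have sum $I'$, and let $I \sqsubseteq I'$ have dimension at most $d$. Then $(I, \mathcal{T})$ is a term, with space $I$.

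A {\em labelling} consists of a null set $B$ and an internal map from some set of vertices to a finite set of terms. The terms {\em available} at $X$ are the labels of the vertices of $X^B$. The labelling {\em serves} $X$ if $I(X) \sqsubseteq I'$, where $I'$ is the sum of the spaces of these terms. It is {\em valid} at $v \notin R$ if $v$ has no label, or its label is available at $v^-$, or its label is $(I,\mathcal{T})$ and all of $\mathcal{T}$ is available at $v^-$.
\end{definition}

Enlarging $B$ or labelling further vertices keeps all available terms available. We refer to the sets that have to be served as {\em demands}.

\begin{proposition} \label{prop:label}
Consider a context for a ladder $W$ and finitely many demands contained in $O \cup W$. There are finitely many new demands contained in $O$ with the following property. Any labelling which serves the new demands and has no label on $W$ can be extended, by enlarging $B$ and labelling vertices of $W$, so that it is valid on $W$ and serves the given demands.
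\end{proposition}

\begin{proof}
If $W$ is a single vertex $v$, demand $v^-$ and each $X \cap O$, and label $v$ by a term with space $I(v)$. If $W$ is null, demand each $X^W \cap O$ and add $W$ to $B$. By Proposition \ref{prop:stable}, the statement passes from the parts of an ordered partition to their union. We now argue by induction on the number of lanes.

{\em Step 1: cutting the ladder.} Apply Lemma \ref{lem:shortcut} to every full germ, with $\mathcal{X}$ the family of demands. For each real $t$, choose a real $\delta(t) > 0$ so small that the following holds on each side of $t$. If the germ is not full, the slab within distance $\delta(t)$ is plain. If it is full, then $J$ extends beyond that distance, and every demand which meets $J$ within that distance meets $N^+$. By Cousin's lemma, the range of times can be partitioned into finitely many real intervals, each having a distinguished endpoint $t$ and length less than $\delta(t)$.

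Whenever the germ at $t$ which faces the interval is full, we select an {\em entry} and an {\em exit} among the cuts inside the interval.
\begin{itemize}
	\item For a left germ, the entry is a cut with the earliest last vertex, and the exit is $K'$.
	\item For a right germ, the entry is $K$, and the exit is a cut with the latest first vertex.
\end{itemize}
The slab from the first vertex of an exit to the last vertex of the next entry is plain. Indeed, it is made of finitely many plain slabs, slabs of infinitesimal length, slabs without cuts, and single vertices. The same holds up to the first entry and from the last exit onwards.

{\em Step 2: from an exit to the next entry.} Let $C'$ be an exit and $C$ the next entry, and let $P := \Phi(C) \setminus \Phi(C')$. Before the first entry we take $C' = \Phi(C') = \emptyset$, and after the last exit we take $C = \emptyset$ and $\Phi(C) = W$.

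There may be arcs from $W \setminus \Phi(C)$ into $P$, and we discard their values. More precisely, let $\tilde{x}$ agree with $x$ on $O \cup C'$, vanish on $W \setminus \Phi(C)$, and satisfy \eqref{eq:flow} on $P$. This is a context for $P$, and we denote its information spaces by $\tilde{I}$. By Lemma \ref{lem:cuts}(3) and the induction hypothesis, the statement holds for $P$ in this context. Apply it to the sets $X \cap P$ and to the single vertices of $C$. The resulting demands are served as soon as finitely many subsets of $O$ and the single vertices of $C'$ are served.

We have $\tilde{x}_v = x_v$ for the vertices of $P$ before the first vertex of $C$, and on all of $P$ after the last exit. Let $J_0$ belong to the germ with entry $C$, and let $Y := J_0^- \cap O$. Up to the last vertex of $C$, the differences $x_v - \tilde{x}_v$ for $v \in P$ and the values $x_v$ for $v \in W \setminus \Phi(C)$ are linear functions of $\tilde{x}_C$ and $x_Y$. This follows by induction along the topological order, since every arc from $\Phi(C)$ to $W \setminus \Phi(C)$ starts in $C$. With $L := \tilde{I}(C) + I(Y)$, we obtain
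\begin{equation} \label{eq:back}
	I(C) \subseteq L, \qquad I(X \cap P) \subseteq \tilde{I}(X \cap P) + L.
\end{equation}

{\em Step 3: from an entry to its exit.} Let $C''$ be the exit of that germ, and let $Q := \Phi(C'') \setminus \Phi(C)$. Tracing the values back to $C$ and to $O$, we see that for any $X$,
\begin{equation} \label{eq:inside}
	I(X \cap Q) \subseteq L + I(X^N \cap O).
\end{equation}
The last term accounts for the arcs from $O$ into $J \setminus J_0 \subseteq N$, and it is not needed for a right germ. We demand $Y^*$, and we demand $X^N \cap O$ whenever $X$ is a given demand or a vertex of $C''$. We also add the null set of Lemma \ref{lem:shortcut} to $B$.

Suppose that the vertices of $C$ are served for the valuation $\tilde{x}$. For a left germ and each $z \in C$, label the successor of $z$ on its lane by a term with space $\tilde{I}(z)$, and copy this label along the lane up to $K$. For a right germ, $C = K$ already. In both cases, Properties 1 and 3 of Lemma \ref{lem:shortcut} show that for every $v \in N^+$, the terms available at $v^-$ span a space $L'$ with $L \sqsubseteq L'$.

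For a left germ, $C'' \subseteq N^+$, so the vertices of $C''$ are served by \eqref{eq:inside}. For a right germ and each $z \in C''$, we have $I(z) \subseteq L$. Label the vertex of $K'$ on the lane of $z$ by a term with space $I(z)$, and copy this label up to $z$. Again, the vertices of $C''$ are served. All these labels lie in $Q$ and are valid.

{\em Step 4: conclusion.} The new demands are the subsets of $O$ collected above, together with the sets $X \cap O$. We label the sets $P$ and $Q$ from the first to the last. Let $X$ be a given demand. If it meets the slab spanned by an entry and its exit, then it meets the corresponding $N^+$, and terms spanning $L$ (in the sense of $\sqsubseteq$) are available at $X$. Otherwise, $X \cap Q = \emptyset$ and $I(X \cap P) = \tilde{I}(X \cap P)$ for the preceding set $P$. Hence $X$ is served, by \eqref{eq:back} and \eqref{eq:inside}.
\end{proof}

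\subsection{Proof of Theorem \ref{th:main}}

Label each vertex of $R$ by itself; this serves every subset of $R$. By Propositions \ref{prop:ladders}, \ref{prop:stable} and \ref{prop:label}, this labelling extends to one which is valid on $V \setminus R$ and serves $v^-$ for every $v \in R$, for the true valuation.

Let $H$ be the digraph whose vertices are the finitely many terms involved. Each term $(I,\mathcal{T})$ has in-neighbourhood $\mathcal{T}$, and the in-neighbours of $v \in R$ are the terms available at $v^-$. Then $R$ is a feedback vertex set of $H$, so $H$ has rank at most $r$.

We first prove that $\LE(H) \le h$. Take a code for $H$ whose spaces have dimension at most $d'$. In $D$, let every labelled vertex send the value of its label. Let every $v \in B$ also forward the values of all terms available at $v^-$. Since the labelling is valid, this defines an internal code for $D$ with the same transfer map. As $B$ is null, \eqref{eq:opt} gives $\dim \Fix / d' \le \mu(V) = h$.

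Conversely, return to our code for $D$, which has $\nd \Fix = h$. On $\Fix$, the value of each $v \in R$ is determined by $I(v^-)$. The definitions of the terms, and the fact that the sets $v^-$ are served, involve finitely many relations $\sqsubseteq$. They all become inclusions after restriction to a suitable subspace $\Fix' \subseteq \Fix$ with $\nd \Fix' = h$. Restricted to $\Fix'$, the space of each vertex of $H$ has dimension at most $d$ and lies in the sum of the spaces of its in-neighbours. The spaces of the vertices of $R$ span the dual of $\Fix'$. Since $H$ is finite, such families exist in almost all factors of the ultraproduct, with ratios tending to $h$ along the ultrafilter. Thus $\LE(H) \ge h$. $\Box$

\section{Remarks} \label{sec:remarks}

Theorem \ref{th:main} shows that gaps occur in every interval, but its proof is not effective and does not locate them. It also does not decide whether a bounded interval contains finitely many linear entropies, which is the linear form of \cite[Question 3.4]{Gad15}.

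Linearity is used in the dimension count of Lemma \ref{lem:prices}, in Proposition \ref{prop:save}, where a change to the code is cancelled later by adding a correction, and in the modified valuations of Section \ref{sec:finite}. We have no substitute for these steps for arbitrary coding functions. We do not know whether the unrestricted entropies of digraphs, or their Shannon entropies, are nowhere dense.

\end{document}
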